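# Parameterized Synthesis of Formation Algorithms for Oblivious Robots on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of algorithms for anonymous, oblivious and disoriented robots on a discrete ring whose size is a parameter. Initial and target configurations are given by Presburger formulae, and the robots must reach a target and stay there. Whether a *given* protocol reaches its target is known to be undecidable. We show that the *existence* of a correct protocol is decidable, even for asynchronous robots, provided the initial configurations have no tower and at least five robots per period. This covers all aperiodic tower-free configurations of five or more robots. When a solution exists, we compute one that is a single quantifier-free formula for all ring sizes. For these configurations, on rings larger than a polynomial in the number of robots, we give an exact solvability criterion, which is the same for synchronous and asynchronous robots. Adding a Presburger set of forbidden configurations makes synthesis undecidable. Finally, four asynchronous robots can gather from every tower-free configuration of every odd ring with at least 35 nodes. For these sizes, this settles the case left open in the study of gathering on rings.

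## 1 Introduction

A team of $k$ robots occupies nodes of a ring of size $n$. In the model that goes back to Suzuki and Yamashita [13], the robots have no names, no memory and no common orientation. Each one repeatedly looks at the ring, sees how many robots each node holds, and then stays idle or moves to an adjacent node. Several robots on one node form a *tower*. These cycles may be executed by all robots together (FSYNC), by arbitrary subsets (SSYNC), or with arbitrary delays between looking and moving (ASYNC).

Algorithms in this model are hard to design because symmetry and asynchrony interact. Symmetric robots take the same decision. If only some of them carry it out, the configuration loses its symmetry or acquires another one, and nobody can see which moves are still pending. Such situations have been treated by hand, one task at a time. We ask whether the design can be mechanized, for all ring sizes at once.

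### 1.1 Related work

Sangnier, Sznajder, Potop-Butucaru and Tixeuil [12] describe protocols and objectives by Presburger formulae and study verification with $n$ as a parameter. They prove that reachability is undecidable in all three modes, and that safety is decidable in FSYNC and SSYNC but not in ASYNC. We use their formalism.

Synthesis has been carried out for fixed ring sizes. Bonnet et al. [1] enumerate protocols on asymmetric configurations. Millet et al. [8] encode synchronous gathering as a game, and extend a synthesized three-robot protocol to all sizes by a manual induction. We know of no earlier decision procedure for a parameterized ring.

Asynchronous gathering with multiplicity detection was characterized in a series of papers [7, 6, 3], except for a class of symmetric four-robot configurations on odd rings, known as SP4. Some of these configurations can be gathered [2], but no algorithm gathers all of them on rings of size 7 or 9 [4].

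Two of our ideas come from this literature. Enlarging an extremal distance to keep an asymmetry appears in [7]. Moving symmetric robots together, and recognizing half-completed moves, appears in [6, 3]. Our criterion is a discrete relative of the symmetricity conditions for pattern formation in continuous spaces [13, 5, 14]; see [10] for the continuous circle. Robots there can make arbitrarily small moves. With unit moves, a parity obstruction appears, and different half-completed moves can produce the same configuration.

### 1.2 Contributions

Call a configuration *admissible* if it has no tower and its shortest period contains at least five robots. Targets are unrestricted: they may be periodic and may contain towers.

- For admissible initial configurations on rings of size at least $18000k^{12}$, we characterize the target sets that can be formed. One computable Presburger protocol succeeds in ASYNC whenever any algorithm succeeds in FSYNC (Theorem 2).
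- Parameterized synthesis from admissible configurations is decidable in all three modes, with no restriction on ring sizes. Presburger protocols suffice for these tasks (Theorem 3).
- With an additional Presburger safety constraint, the problem is undecidable (Theorem 1).
- A separate construction gathers four robots from all tower-free configurations, including SP4, on every odd ring of size at least 35 (Theorem 4).

The two longest proofs are in the appendices.

## 2 Model of Robots on a Ring

### 2.1 Formal model

A *QFP formula* is a Boolean combination of linear inequalities and congruences. Presburger arithmetic is decidable, and each of its formulae is effectively equivalent to a QFP formula [11].

**Configurations and moves.** Number the robots clockwise modulo $k$. A *configuration* is a vector $x\in\mathbb N^k$ with sum $n$, where the *gap* $x_i$ is the distance from robot $i$ to robot $i+1$. Robot $i$ is *alone* if $x_{i-1},x_i>0$. A *displacement* $v\in\mathbb Z^k$ turns $x$ into $x\oplus v$, where
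$$(x\oplus v)_i=x_i+v_{i+1}-v_i .$$
A *move* $r=(i,\pm)$ is identified with the corresponding signed unit vector, and $-r$ is its opposite. When a set of moves is used as a displacement, it stands for its sum.

**Protocols.** The *view* of $(i,+)$ is $(x_i,x_{i+1},\dots)$ and that of $(i,-)$ is $(x_{i-1},x_{i-2},\dots)$, with leading zeros moved to the end. An *algorithm* is a set of views that never contains two different views of the same robot. A move is *enabled* if its view is in the set. If both moves of a robot are enabled, the scheduler chooses one. A *protocol* is an algorithm defined by a QFP formula.

**Symmetries.** Let $G$ be the dihedral group of the $2k$ renumberings $i\mapsto a\pm i$. It permutes the gaps, and it acts on displacements by signed permutations, a reflection reversing directions. It acts freely and transitively on the $2k$ moves. We write $\mathrm{Stab}(x)$ for the stabilizer of $x$.

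The *period* of a subgroup $H$ is $k$ divided by its number of rotations, the identity included. The subgroup is *thick* if its period is at least 5. It is *free* if none of its reflections fixes a robot. Thus $x$ is admissible if it is tower-free and $\mathrm{Stab}(x)$ is thick.

We specify an algorithm by the set $f(x)$ of moves enabled in each configuration. This is legitimate if these are moves of robots that are alone, if $f(gx)=gf(x)$ for all $g\in G$, and if opposite moves in $f(x)$ have equal views.

### 2.2 Semantics

In an FSYNC transition, all robots look and move. In an SSYNC transition, a subset does. In an ASYNC transition, one robot either looks or executes its last decision. A move that has been decided but not executed is *pending*. A state with no pending move is *clean*.

Runs start with all robots ready to look. A run is *fair* if every robot completes infinitely many cycles. Every FSYNC run is an SSYNC run, and ASYNC simulates every SSYNC run.

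### 2.3 Problems under study

Sets of configurations $\mathtt{Init}$, $\mathtt{Goal}$ and $\mathtt{Bad}$ are given by QFP formulae and are closed under $G$. Conditions on the ring size are part of $\mathtt{Init}$. An algorithm *forms* $\mathtt{Goal}$ from $x$ in mode $m$ if every fair run from $x$ eventually stays in one configuration of $\mathtt{Goal}$.

The problem $\mathsf{SYNTH}_m$ takes $k$, $\mathtt{Init}$ and $\mathtt{Goal}$, where all configurations of $\mathtt{Init}$ are admissible. It asks whether one protocol forms $\mathtt{Goal}$ from every $x\in\mathtt{Init}$. The problem $\mathsf{SAFESYNTH}_m$ also requires that no run from $\mathtt{Init}$ visits $\mathtt{Bad}$.

## 3 Undecidability result

As in [12], we store the counters of a machine in the positions of robots. Here the simulation must be enforced by the specification, since no protocol is given.

**Theorem 1.** *$\mathsf{SAFESYNTH}_m$ is undecidable in all three modes, already for $k=10$.*

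*Proof.* Halting is undecidable for deterministic two-counter machines [9]. Given such a machine, take the graph on the tuples (instruction, counter, counter, time) in which each non-halting tuple is joined to its successor. If the machine halts at time $T$, every vertex in the component of the initial vertex leads to the halting vertex, so it has time at most $T$. Multiply all tuples by 3.

Let $C\subseteq\mathbb N^4\times\mathbb N^4\times[0,3]$ consist of the triples $(v,w,h)$ such that one of the following holds:

- $h=0$ and $v$ is a vertex;
- $h=3$ and $w$ is a vertex;
- $v$ and $w$ are equal or adjacent vertices.

Label a triple by the component of $v$ if $h\le2$, and by that of $w$ if $h\ge1$. Two points of $C$ that differ by at most 2 in every coordinate have the same label.

For $a$ at least the number of instructions and $z\in C\cap[0,3a]^9$, put $x(a,z)=100a(1,2,\dots,10)\oplus(z,0)$. Up to renumbering, all other configurations are in $\mathtt{Bad}$. In $\mathtt{Init}$, $h=0$ and $v=w$ is the initial vertex. In $\mathtt{Goal}$, $h=0$ and $v$ represents time $a$.

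The sizes of the gaps identify the robots. So a transition that avoids $\mathtt{Bad}$ changes each coordinate of $z$ by at most 2, and preserves the label. If the machine halts, no algorithm works for $a>T$.

Otherwise the following protocol, stopped in $\mathtt{Goal}$, works. At $h=0$, bring $w$ to the successor of $v$, then increase $h$. At $h=3$, bring $v$ to $w$, then decrease $h$. At $h\in\{1,2\}$, increase $h$ if $v\ne w$ and decrease it otherwise. Coordinates are adjusted one at a time, so at most one robot is enabled and the mode is irrelevant. ∎

## 4 Decidability results and case study

In Sections 4.1–4.3 we fix $k\ge5$ and $\mathtt{Goal}$. Put $N(k)=18000k^{12}$.

### 4.1 Identifying the obstruction

For a subgroup $K\le \mathrm{Stab}(x)$, write $y\equiv_K x$ if $y=x\oplus v$ for some $K$-invariant displacement $v$.

**Definition 1.** A configuration $x$ is *compatible* with $\mathtt{Goal}$ if, for every free subgroup $K\le\mathrm{Stab}(x)$, some $t\in\mathtt{Goal}$ satisfies $t\equiv_K x$.

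For free $K$, the relation $t\equiv_K x$ has a concrete meaning: the rings have the same size, $K$ fixes $t$, and each gap fixed by a reflection of $K$ has the same parity in $t$ and in $x$.

To see this, suppose $K$ fixes $x$ and $t=x\oplus v$. Then $gv-v$ is a constant vector for each $g\in K$. For a rotation the constant is 0. For a reflection fixing gap $i$ it is $-(v_i+v_{i+1})$. Adding an integer constant to $v$ can cancel it exactly when $t_i-x_i$ is even. Finally, $K$ is generated by its rotations and at most one reflection.

**Lemma 1.** *If an algorithm forms $\mathtt{Goal}$ from an admissible $x$ in FSYNC, then $x$ is compatible.*

*Proof.* Let $K\le\mathrm{Stab}(x)$ be free and let $y\equiv_K x$. For $g\in K$, the moves $r$ and $gr$ have the same view in $y$. Since $K$ acts freely on robots, the scheduler can choose a permitted action for one robot of each orbit and transport it by $K$. This round is a $K$-invariant displacement.

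If robots have crossed, some gap is negative. Two gaps of one orbit are never adjacent, because $K$ contains neither the rotation by one nor a reflection fixing a robot. So we may exchange the numbers of the two robots around every gap in the orbit of a negative gap. This is again a $K$-invariant displacement, and it lowers the number of crossed pairs. Repeating it gives a successor configuration $y'\equiv_K x$.

Hence some infinite run stays in the class of $x$, and this run must meet $\mathtt{Goal}$. ∎

### 4.2 Separating half-completed moves

Our protocol moves one orbit of robots at a time. We choose the orbits so that a half-completed step can be recognized from the configuration alone.

Let $\xi(x)\in\mathbb R^k$ be the vector with sum zero such that $\xi_{i+1}-\xi_i=x_i-n/k$. Let $\bar v$ be $v$ minus its mean. Then $\xi(x\oplus v)=\xi(x)+\bar v$ and $\xi(gx)=g\xi(x)$. With the Euclidean norm, put
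$$\Delta_g(x)=\|g\xi(x)-\xi(x)\|,\qquad \lambda_r(x)=\langle\xi(x),r\rangle .$$
Thus $\Delta_g(x)$ measures how far $g$ is from being a symmetry. The number $\lambda_r(x)$ measures how far a robot deviates from regular spacing in direction $r$.

**Definition 2.** A move $r$ is *extremal* at $x$ if $\lambda_{gr}(x)\le\lambda_r(x)$ whenever $\Delta_g(x)\le4k$. A *cell* is a triple $(x,H,S)$, where $H\le\mathrm{Stab}(x)$ is thick and $S=Hr$ for some extremal $r$. A *part* of the cell is a nonempty subset of $S$ without opposite moves.

All moves of $S$ are extremal, and $|S|=|H|$. If $S$ has no opposite moves, the cell is *plain* and $x\oplus S$ is its *top*. Otherwise $S=-S$, and each robot of $S$ is fixed by a reflection of $H$. In both cases, $S$ has at most $k/5$ moves in each direction.

**Lemma 2.** *Let $r$ be extremal at $x$. Let $w$ be a displacement with entries in $[-2,2]$ and $|\sum_i w_i|\le2k/5$. Then $\langle w,gr\rangle\ge\langle w,r\rangle$ for all $g\in\mathrm{Stab}(x\oplus w)$. In particular, if $A$ is a part of a cell $(x,H,S)$, then $\mathrm{Stab}(x\oplus A)=\{g\in H: gA=A\}$.*

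*Proof.* We have $\Delta_g(x)=\|g\bar w-\bar w\|\le4k$, so $\lambda_{gr}(x)\le\lambda_r(x)$. Also $\lambda_{gr}(x\oplus w)=\lambda_r(x\oplus w)$. Hence $\langle\bar w,gr\rangle\ge\langle\bar w,r\rangle$. Replacing $\bar w$ by $w$ changes each side by at most $2/5$ and makes both sides integers, so the inequality survives.

For $w=A$, it follows that $g$ maps $A$ into $A$. Then $gr\in Hr$ for $r\in A$, so $g\in H$. The reverse inclusion is clear. ∎

The next lemma shows that cells overlap only in two ways.

**Lemma 3.** *Let $A$ and $A'$ be parts of cells $(x,H,S)$ and $(x',H',S')$, with $A'\ne S'$ and $x\oplus A=x'\oplus A'$. Then one of the following holds.*

*(a) $x=x'$ and $A=A'$.*

*(b) Both cells are plain, $x$ and $x'$ have the same stabilizer $J$, and $J\in\{H,H'\}$. The set $P=S\cup(-S')$ is a $J$-orbit, it is the disjoint union of $A$ and $-A'$, and $x'=x\oplus P$.*

*Proof.* Let $w$ be the displacement $A-A'$, so that $x'=x\oplus w$. Put $\omega(r)=\langle w,r\rangle$ and $U=-S'$. Lemma 2, applied at $x$ and at $x'$, gives
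$$\omega(gr)\ge\omega(r)\quad\text{for } r\in S,\ g\in\mathrm{Stab}(x'),\tag{1}$$
$$\omega(gr)\ge\omega(r)\quad\text{for } r\in U,\ g\in\mathrm{Stab}(x).\tag{2}$$
Let $P=\{r:\omega(r)>0\}$, a subset of $A\cup(-A')$. If $P$ is empty, then $w=0$ and (a) holds. Assume it is not.

*$P$ meets both $U$ and $S$.* Suppose $P\cap U=\emptyset$ and take $s\in A'$. Then $\omega(s)\ge0$, which forces $s\in A$ and $\omega(s)=0$. Any $r\in P$ lies in $A\subseteq Hs$. So (2) gives $\omega(-r)\ge\omega(-s)=0$, a contradiction. The argument for $S$ is symmetric.

*$P$ meets $S\cap U$.* Suppose not, and take $r\in P\cap S$. By (1), $H'r\subseteq P$. This orbit is disjoint from the $H'$-orbit $U$, so $H'r\subseteq A$ and $|H'|\le|H|$. In the same way, an element of $P\cap U$ gives $|H|\le|A'|<|H'|$, a contradiction.

Take $r\in P\cap S\cap U$. By (1) and (2), its orbits under both stabilizers lie in $P\subseteq Hr\cup H'r$. Hence $P=S\cup U$, both cells are plain, and both stabilizers are contained in $H\cup H'$.

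If $A$ met $-A'$, then (1) would give $\omega=2$ on all of $U$, contradicting $A'\ne S'$. So $P$ is the disjoint union of $A$ and $-A'$, and $w=P$.

By (1) and (2), $P$ is invariant under $H$ and $H'$. Therefore both groups fix both configurations, and both stabilizers equal $H\cup H'$. A group that is the union of two subgroups is one of them. ∎

### 4.3 Building the protocol

A cell $(x,H,S)$ can give three kinds of *steps* between configurations.

- An *outward step* goes from $x$ to $x\oplus S$. It requires a plain cell, $H=\mathrm{Stab}(x)$, and both configurations tower-free.
- An *inward step* goes from $x\oplus S$ to $x$. It requires a plain cell whose robots are alone in $x\oplus S$, and either $H=\mathrm{Stab}(x)$ or $x\in\mathtt{Goal}$.
- A *split step* goes from $x$ to any $x\oplus A$, where $A$ has one move for each robot of $S$. It requires $S=-S$, $H=\mathrm{Stab}(x)$, $x$ tower-free, and gaps of at least 2 next to these robots.

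A configuration to which a step goes is an *end* of the step. Its *interior points* are the configurations $x\oplus A$ for parts $A$ that miss some robot of $S$.

At an interior point, the robots that still have to move are alone. In a plain cell, two moves in the same direction are at least five robots apart, so each gap varies monotonically with $A$. This settles outward steps. For an inward step and $r\in A$, the gap behind $r$ has been enlarged by $r$, and the gap in front is at least its value at the top. In a split step, thickness makes the moving robots pairwise non-adjacent, so no tower appears.

**Definition 3.** A *route* is a possibly empty sequence of outward steps followed by inward steps. It consists of at most $4k$ blocks, each repeating one set of moves. Either it ends in $\mathtt{Goal}$, or it has only outward steps and ends where a split step starts.

**Lemma 4.** *If $n\ge N(k)$, every admissible compatible configuration has a route.*

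The proof is in Appendix A. Assume now that $n\ge N(k)$. Let $W$ be the set of compatible configurations outside $\mathtt{Goal}$ that have a thick stabilizer and a route. For $y\in W$, let $\rho(y)$ be the least length of a route from $y$.

We *select* one step from each $y\in W$: a split step if $\rho(y)=0$, and otherwise the first step of a shortest route. By Lemma 2, the moves of each candidate form an orbit of $\mathrm{Stab}(y)$. Different orbits have different views, so we choose the candidate with the lexicographically least view. This choice commutes with $G$.

Let $y'\notin\mathtt{Goal}$ be an end of the step selected from $y$. Then
$$y'\in W\quad\text{and}\quad(|\mathrm{Stab}(y')|,\rho(y'))<_{\mathrm{lex}}(|\mathrm{Stab}(y)|,\rho(y)).\tag{3}$$
Indeed, in all cases $\mathrm{Stab}(y')$ fixes $y$ and the displacement performed, so $y'$ is compatible. For a plain cell, the stabilizer is unchanged and the rest of the route is a shorter route. For a split step, Lemma 2 shows that the stabilizer shrinks, and Lemma 4 supplies a route.

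**Lemma 5.**

*(i) If two selected steps have a common interior point, then they are the same step, or they have the same remaining moves at that point.*

*(ii) If an end $y'\notin\mathtt{Goal}$ of a selected step is interior to a selected step $\tau$, then $\tau$ ends in $\mathtt{Goal}$.*

*Proof.* No selected step starts in $\mathtt{Goal}$. By (3), no two selected steps are reverses of each other.

(i) Apply Lemma 3 to the two cells. Consider case (a). If $x\in\mathtt{Goal}$, both steps go to $x$ and the remaining moves are $-A$. Otherwise $H=H'=\mathrm{Stab}(x)$, so the cells coincide, and so do the steps.

In case (b), we may assume $H'=J$, so that $x$ is the top of the second cell. If $x\in\mathtt{Goal}$, both steps go to $x$ and the remaining moves are again $-A$. Otherwise $H=J$ and $S=-S'$. The two steps join $x$ and $x'$ and are not reverses, so they coincide.

(ii) Let $(x',H',S')$ be the cell of $\tau$. If $y'$ is the end of a split step, only case (a) of Lemma 3 is possible. Then $\tau$ is that split step, to which $y'$ is not interior.

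Otherwise $y'$ lies on a route, where it ends an outward step or starts an inward step. So it is the top of a cell $(x,H,S)$ with $H=\mathrm{Stab}(x)$ or $x\in\mathtt{Goal}$. Apply Lemma 3 with $A=S$. In case (a) we get $S\subsetneq S'$, and in case (b) we get $S\subsetneq P$. Either way $H\ne\mathrm{Stab}(x)$, so $x\in\mathtt{Goal}$. Moreover, $x$ is $x'$ or the top of the cell of $\tau$. Hence $\tau$ ends at $x$. ∎

Define $f(z)$ by the first rule that applies.

1. If $z\in\mathtt{Goal}$, no move is enabled.
2. If $z$ is interior to a selected step, its remaining moves are enabled. For a split step, each remaining robot takes the direction of its lexicographically least view, or either direction if the views are equal.
3. If $z\in W$, the moves of the step selected from $z$ are enabled.
4. Otherwise, no move is enabled.

By Lemma 5(i), this defines an algorithm.

It is also a protocol. There are finitely many subgroups, orbits and parts. The vector $k\xi(x)$ is an integer linear function of $x$. The condition $\Delta_g(x)\le4k$ says that $k(g\xi(x)-\xi(x))$ lies in a fixed finite set. So cells and steps are Presburger definable, and so is compatibility.

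A block of a route is described by its set of moves and its length, with a universal quantifier over its intermediate configurations. As there are at most $4k$ blocks, the existence of a route of a given length is definable. Hence $W$, $\rho$, the selection and $f$ are effectively definable. Quantifier elimination gives a protocol $\phi_{\mathtt{Goal}}$.

### 4.4 Results

**Theorem 2.** *Let $x$ be admissible, on a ring of size $n\ge N(k)$. The following are equivalent.*

1. *Some algorithm forms $\mathtt{Goal}$ from $x$ in FSYNC.*
2. *$x$ is compatible with $\mathtt{Goal}$.*
3. *$\phi_{\mathtt{Goal}}$ forms $\mathtt{Goal}$ from $x$ in ASYNC.*

*When they hold and $\mathtt{Goal}$ has only tower-free configurations, no run of $\phi_{\mathtt{Goal}}$ from $x$ creates a tower.*

*Proof.* Statement 3 implies statement 1, which implies statement 2 by Lemma 1. Assume statement 2. By Lemma 4, $x\in\mathtt{Goal}\cup W$. From a clean state in $\mathtt{Goal}$, nobody moves again.

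Consider a clean state at $z\in W$. Let $\tau$ be a selected step to which $z$ is interior, if there is one, and the step selected from $z$ otherwise. At $z$ and at every interior point of $\tau$, the protocol enables exactly the robots that still have to move in $\tau$, except in $\mathtt{Goal}$, where it enables none. For a plain cell, it enables them in the direction prescribed by $\tau$.

By induction, every pending move is therefore a remaining move of $\tau$. By fairness, the run either stops for good at an interior point in $\mathtt{Goal}$, or reaches an end $y'$ of $\tau$ in a clean state.

If $y'\notin\mathtt{Goal}$, then $y'\in W$ and we repeat the argument. By Lemma 5(ii), the next step either ends in $\mathtt{Goal}$ or is the step selected from $y'$. By (3), this process terminates.

Only robots that are alone ever move, so a tower would last forever. This proves the last assertion. ∎

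**Theorem 3.** *$\mathsf{SYNTH}_m$, whose initial configurations are admissible, is decidable in FSYNC, SSYNC and ASYNC. A protocol can be computed when one exists. If each ring size admits some algorithm for the task, then one protocol works for all sizes.*

*Proof.* First decide the Presburger sentence stating that every $x\in\mathtt{Init}$ with $n\ge N(k)$ is compatible. If it is false, some size admits no algorithm. If it is true, $\phi_{\mathtt{Goal}}$ handles all these sizes.

Each size $n<N(k)$ has finitely many algorithms. Each of them is checked in mode $m$ by finite-state model checking under fairness. If every such size has a solution, write these solutions as finite tables. The ring size is the sum of a view, so the tables and $\phi_{\mathtt{Goal}}$ combine into one QFP formula. ∎

### 4.5 Applications

Let $x$ be admissible and $n\ge N(k)$. For gathering, $x$ is compatible exactly when it is aperiodic and no reflection of $x$ fixes two odd gaps. This recovers the condition of [7, 6, 3] on large rings.

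For uniform deployment, $k$ divides $n$ and all target gaps equal $n/k$. Theorem 2 shows that this task is solvable from $x$ exactly when every reflection of $x$ that fixes no robot fixes only gaps with the parity of $n/k$. It is then solvable asynchronously and without collision.

With four robots, Lemma 3 does not apply, and a half-completed step can create a new axis of symmetry. For gathering we overcome this by an explicit construction, given in Appendix B.

**Theorem 4.** *One protocol gathers four robots in ASYNC from every tower-free configuration of every odd ring of size $n\ge35$. It only needs to distinguish towers from single robots.*

## 5 Conclusion

From admissible configurations, correct asynchronous formation protocols can be synthesized for all ring sizes, although reachability cannot be verified for arbitrary protocols. The language proposed in [12] loses nothing for these tasks.

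Synthesis remains open for general targets when initial configurations have towers or at most four robots per period. The criterion itself must change for period two. From $(a,b,\dots,a,b)$, a scheduler that activates all robots or every second robot changes $a$ by 2 or by 1 as it pleases, and so can jump over an isolated target value. We have not optimized $N(k)$ or the running time. Theorem 4 leaves the odd sizes from 11 to 33 undecided.

## References

[1] F. Bonnet, X. Défago, F. Petit, M. Potop-Butucaru, S. Tixeuil. Discovering and assessing fine-grained metrics in robot networks protocols. SRDS Workshops, 2014.

[2] F. Bonnet, M. Potop-Butucaru, S. Tixeuil. Asynchronous gathering in rings with 4 robots. ADHOC-NOW, 2016.

[3] G. D'Angelo, G. Di Stefano, A. Navarra. Gathering on rings under the Look-Compute-Move model. *Distributed Computing* 27, 2014.

[4] G. Di Stefano, P. Montanari, A. Navarra. About ungatherability of oblivious and asynchronous robots on anonymous rings. IWOCA, 2015.

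[5] N. Fujinaga, Y. Yamauchi, H. Ono, S. Kijima, M. Yamashita. Pattern formation by oblivious asynchronous mobile robots. *SIAM J. Comput.* 44, 2015.

[6] R. Klasing, A. Kosowski, A. Navarra. Taking advantage of symmetries: gathering of many asynchronous oblivious robots on a ring. *Theor. Comput. Sci.* 411, 2010.

[7] R. Klasing, E. Markou, A. Pelc. Gathering asynchronous oblivious mobile robots in a ring. *Theor. Comput. Sci.* 390, 2008.

[8] L. Millet, M. Potop-Butucaru, N. Sznajder, S. Tixeuil. On the synthesis of mobile robots algorithms: the case of ring gathering. SSS, 2014. arXiv:1407.0978.

[9] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[10] B. Mondal, P. Goswami, A. Sharma, B. Sau. Arbitrary pattern formation on a continuous circle by oblivious robot swarm. arXiv:2303.10366, 2023.

[11] M. Presburger. Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. Warsaw, 1929.

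[12] A. Sangnier, N. Sznajder, M. Potop-Butucaru, S. Tixeuil. Parameterized verification of algorithms for oblivious robots on a ring. arXiv:1706.05193, 2017.

[13] I. Suzuki, M. Yamashita. Distributed anonymous mobile robots: formation of geometric patterns. *SIAM J. Comput.* 28, 1999.

[14] Y. Yamauchi, T. Uehara, M. Yamashita. Brief announcement: pattern formation problem for synchronous mobile robots in the three dimensional Euclidean space. PODC, 2016.

## A Proof of Lemma 4

Put $M=20k^6$ and $L=100k^3M$, so that $N(k)=9k^3L$. Let $x$ be admissible and compatible, and let $H=\mathrm{Stab}(x)$. If $H$ is free, fix $t\in\mathtt{Goal}$ with $t\equiv_H x$.

Call an $H$-invariant configuration *generic* if $\Delta_g>4k$ for all $g\notin H$. Its stabilizer is then $H$, and every move is extremal there. Let $y$ be $x$ or, when $H$ is free, $t$. We lead $y$ to a large box of generic configurations, and then connect the two boxes.

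**Leaving the other symmetries.** Let $\Gamma$ be the group generated by all $g$ with $\Delta_g(y)\le2kL$. It contains $H$. Each $g\in\Gamma$ is a product of at most $2k$ generators, so $\Delta_g(y)\le4k^2L$.

Take a move $r_0$ into a largest gap. Choose $r\in\Gamma r_0$ maximizing $\lambda_r(y)$, and put $S=Hr$. The move $r$ is extremal, and the gap in front of it is at least $n/k-8k^2L>2L$.

If $S=-S$, then $H$ is not free, $y=x$, and a split step starts at $x$. The empty route then suffices. Otherwise put $y_\ell=y\oplus\ell S$ for $0\le\ell\le L$. After each step the robots that moved are alone, and no gap becomes zero.

For $g\notin\Gamma$ we have $\Delta_g(y_\ell)\ge2kL-2L\sqrt k\ge L$. The number $\langle\bar S,s\rangle$ is constant and at least $4/5$ for $s\in S$, and it is at most $1/5$ for other moves. So $r$ still maximizes $\lambda$ over $\Gamma r$ at $y_\ell$, and it is extremal there.

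For $g\in\Gamma\setminus H$, maximality gives
$$\langle(g-1)\xi(y),(g-1)\bar S\rangle=\sum_{s\in S}\bigl(2\lambda_s(y)-\lambda_{gs}(y)-\lambda_{g^{-1}s}(y)\bigr)\ge0 .$$
The integer vector $gS-S$ is nonzero and has at most $4k/5$ nonzero entries. It is therefore not constant, and $\|(g-1)\bar S\|\ge1/2$. Altogether,
$$\Delta_g(y_L)\ge L/2\quad\text{for all }g\notin H.\tag{4}$$

**Sweeps.** Choose one $H$-orbit of moves for each orbit of robots that are not fixed by a reflection of $H$. If $H$ has no reflection, omit one of them. Call these orbits $S_1,\dots,S_h$. Up to a constant vector, every $H$-invariant displacement is a unique integer combination $\sum a_iS_i$. The vectors $\bar S_i$ form a basis of the space $V^H$ of $H$-invariant vectors with sum zero.

Suppose such a combination leads from an $H$-invariant configuration to a tower-free one. A *sweep* performs it in unit steps, one orbit after another. An orbit waits for the orbit of the robots just in front of it if those go the same way. Not all robots go the same way, so such an order exists. It depends only on the signs of the $a_i$.

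While a robot moves, the gap in front of it is at least its final value. So the robots that moved are alone after each step, and no tower is created.

**Reaching a box.** Let $O$ be the $H$-orbit of a largest gap of $y_L$. The change of gaps $10M(|O|\mathbf 1-k\mathbf 1_O)$ is $H$-invariant, has sum zero and has even entries. It is realized by a displacement $v$ with even entries. As in Section 4.1, adding an integer constant makes $v$ invariant. Written as a combination of the $S_i$, it has entries at most $10k^2M$ in absolute value. All gaps of $y_L\oplus v$ are at least $10M$. Put
$$B(y)=\Bigl\{\,y_L\oplus v\oplus\textstyle\sum_i a_iS_i:\ 0\le a_i<2M\Bigr\}.$$

All gaps in this box are at least $6M$. A sweep from $y_L$ to any of its points displaces each robot by at most $11k^2M$. By (4), along this sweep $\Delta_g\ge L/2-22k^3M>4k$ for all $g\notin H$. So the sweep stays generic.

We have joined $y$ to every point of $B(y)$ in at most $k+1$ blocks. By Lemma 2, all configurations after the first have stabilizer $H$. For $y=x$ these are outward steps. For $y=t$ their reverses are inward steps.

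If $H$ is not free, a split step starts at every point of $B(x)$, and we are done. Assume from now on that $H$ is free.

**The other symmetries have codimension at least two.** Let $g\notin H$ and $J=\langle H,g\rangle$. The kernel of $g-1$ on $V^H$ is $V^J$. For any subgroup, the dimension of this invariant space is its number of gap orbits minus one. Let $j\ge5$ be the period of $H$.

- If $H$ has no reflection, it has $j$ gap orbits. The group $J$ has at most $\lfloor j/2\rfloor+1\le j-2$.
- Otherwise $j$ is even and $H$ has $j/2+1$ gap orbits, because it is free. The group $J$ has reflections and period at most $j/2$. So it has at most $\lfloor j/4\rfloor+1\le j/2-1$ gap orbits.

In both cases $g-1$ has rank at least 2 on $V^H$.

**Connecting the boxes.** Since $t\equiv_H x$, both boxes lie in the lattice $x\oplus\sum_i\mathbb ZS_i$. In each coordinate, keep the lower half of the interval that starts first and the upper half of the other, breaking ties arbitrarily. Choose $z\in B(x)$ and $z'\in B(t)$ independently and uniformly in the reduced boxes. The signs of the coordinates of $z'-z$ are now fixed, and so is the order of the sweep from $z$ to $z'$.

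The block that uses $\pm S_i$ lies on a line whose other coordinates are independent, each uniform on $M$ consecutive integers. Fix $i$ and $g\notin H$. Let $\pi$ be the orthogonal projection whose kernel is spanned by $(g-1)\bar S_i$. The vector $\pi(g-1)\xi$ is constant on the line, and its norm is a lower bound for $\Delta_g$.

By the rank bound, some $i'\ne i$ has $\pi(g-1)\bar S_{i'}\ne0$. This vector has norm at least $k^{-3}$. Indeed, $(g-1)\bar S_i$ and $(g-1)\bar S_{i'}$ lie in $k^{-1}\mathbb Z^k$ and have norm at most $k$. Either the first is zero, or they span a parallelogram of area at least $k^{-2}$.

With the remaining coordinates fixed, at most $8k^4+1\le9k^4$ values of coordinate $i'$ therefore give $\|\pi(g-1)\xi\|\le4k$. There are at most $2k^2$ pairs $(i,g)$. So the sweep fails to be generic with probability at most $18k^6/M<1$.

Take a pair $z,z'$ for which it is generic. Go outward from $x$ to $z$ and on to $z'$, then inward to $t$. This is a route with at most $3k+2$ blocks. ∎

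## B Proof of Theorem 4

### B.1 The protocol

Robots in a tower never move. With one tower and two single robots, each single robot walks to the tower, away from the other. With one single robot, it takes the shorter arc, which is unique because $n$ is odd. From a clean state with one tower, these rules gather the robots: no second tower appears, and at most one outdated move is executed. It therefore suffices to reach such a state.

Write a tower-free configuration as $(p,u,q,u')$, and put $s=p-q$ and $t=u-u'$. Since $s+t$ is odd, we can number the robots so that $s>|t|$. This determines $(p,q;t)$ up to the sign of $t$.

The two robots around gap $p$ have moves $\mathrm{left}_\eta$ and $\mathrm{right}_\eta$, which decrease and increase $p$. Those around gap $q$ have moves $\mathrm{down}_\eta$ and $\mathrm{up}_\eta$, which decrease and increase $q$. The index $\eta=\pm1$ is the change of $t$. The opposite of $\mathrm{left}_\eta$ is $\mathrm{right}_{-\eta}$, and the opposite of $\mathrm{down}_\eta$ is $\mathrm{up}_{-\eta}$.

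The symmetric configurations $(p,q;0)$ are called *vertices*. They satisfy $p>q\ge1$, with $p+q$ odd and at most $n-2$. We call $p$ the column and $q$ the row. Vertices with $p=q+1$ form the *wall*.

Choose even $b,d$ with $d-b\in\{2,4\}$ such that $b+d$ is the even one of $(n-1)/2$ and $(n-3)/2$. They are Presburger functions of $n$. For $n\ge35$ we have $b\ge6$ and $d+7\le(n-1)/2$.

At a vertex, both moves of one direction are enabled. The direction is given by the first line that applies.

| Wall vertex $(q+1,q)$ | Direction |
|---|---|
| $q<b$ | up |
| $q=b$ or $q=d-1$ | down |
| $q=d$ or $q=b+1$ | right |
| $q>d$ | left |
| $q=b+2$ | up if $n\equiv1\pmod 4$, otherwise left |

| Other vertex $(p,q)$ | Direction |
|---|---|
| $(d,3)$, $(d+2,3)$, $(d+2,1)$, $(d+4,1)$ | right |
| $(d+3,2)$ | left |
| $(d+1,2)$ | down |
| $(d,1)$ | up |
| $p\ge d+8$ | down if $q\ge3$, otherwise left |
| $p\in\{b+1,d-1,d,d+2,d+3\}$ | down |
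| all others | up |

Each vertex, except a wall vertex directed left or up, has an *edge* to the point two units away in its direction. The *midpoint* of the edge is one unit away and has $t=\pm1$.

For $t\ne0$ of sign $\eta$, the first rule that applies gives the enabled moves.

- **R1.** If $p\ge d+7$, $q\le2$ and $|t|\le2$: $\mathrm{left}_{-\eta}$.
- **R2.** At $(d+3,3;\eta)$: $\mathrm{down}_{-\eta}$.
- **R3.** At $(d+4,2;\eta)$: $\mathrm{left}_\eta$ and $\mathrm{up}_\eta$. At $(d+3,2;2\eta)$: $\mathrm{up}_\eta$. At $(d+4,3;2\eta)$: $\mathrm{left}_\eta$.
- **R4.** At the midpoint of an edge of direction $D$: $D_{-\eta}$.
- **R5.** Otherwise: $\mathrm{down}_\eta$.

Rule R4 is unambiguous. No two edges are reverses of each other. The midpoints of horizontal edges not covered by R1 or R2 are
$$(d+2,d),\ (d+1,3),\ (d+2,2),\ (d+3,1),\ (d+5,1),$$
together with $(b+3,b+1)$ if $d=b+4$. By the tables, none of them is on a vertical edge. The point $(d+4,2)$ is on no edge.

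### B.2 Correctness

Call a state *regular* if every pending move is enabled. Suppose the rule at the midpoint of an edge completes that edge. Then a regular run traverses the edge and arrives in a clean state. Regular runs also stay regular under R1, R3 and R5. Three places remain to be examined. Fairness ensures that each move discussed below is eventually executed.

**The wall.** Here we number the robots so that the *level* $\ell=p+q$ exceeds $n/2$, and drop the convention $s>|t|$. Wall configurations are those with $|s|+|t|=1$. Each level has one of them, up to renumbering.

The four moves that decrease $\ell$ change $(s,t)$ by $(\pm1,\pm1)$. Exactly two of them stay on the wall; call these *forward*. After one forward move is executed, the other is still forward.

The two *exits* $(d+1,d)$ and $(b+1,b)$ have levels $2d+1$ and $n-2b-1$. These are consecutive, say $\ell_0$ and $\ell_0-1$ in some order. The first table enables the forward moves above level $\ell_0$, and their opposites at both exits. So a regular run above $\ell_0$ descends to $\ell_0$, where at most one forward move $\alpha$ is pending.

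Suppose $\alpha$ is pending, and let $\beta$ be the other forward move. Only $\alpha$ or $-\beta$ can be executed next.

- If $\alpha$ comes first, the run is at the second exit, where $-\beta$ is enabled.
- If $-\beta$ comes first, the run is at a midpoint where only the robot of $\alpha$ is enabled. That robot executes $\alpha$, which leads to the midpoint of the edge of the second exit in a clean state.

In all cases the run leaves regularly along the edge of an exit.

If $d=b+4$, the vertex $(b+3,b+2)$ has level $(n+1)/2$. Its direction raises the level and stays on the wall. The next two levels are those of $(b+2,b+1)$ and $(d,d-1)$, where the opposites of such moves are enabled. The same argument shows that the run leaves regularly along the edge of one of these two vertices.

**Reversals.** We return to the convention $s>|t|$ and record a similar fact. Suppose a run reaches a vertex $(p,q)$ whose edge has direction $D$ and is completed by R4. Suppose the only pending move has the reverse direction and index $\eta$. Either this move is executed first, with at most $D_\eta$ pending, or $D_\eta$ is executed first. In the second case only the robot with the old pending move is enabled, so the run reaches $(p,q;2\eta)$ in a clean state.

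**The two bottom rows.** A run going down from $(p,3)$, with $p\ge d+8$, reaches $(p,2;-\eta)$, possibly with $\mathrm{down}_\eta$ pending. While this move is pending, the run goes left along row 2 with $|t|\le1$. There are three cases.

- It is executed at a midpoint. Then $t\in\{0,2\eta\}$, and the state is regular in row 1.
- It is executed at a vertex with $p\ge d+9$. The next move is a left move, after which $t\in\{0,2\eta\}$ and the state is regular.
- It is still pending at $(d+7,2)$, whose direction is up. This is a reversal. The run reaches $(d+7,2;2\eta)$ in a clean state, or $(d+7,1;\eta)$ with at most $\mathrm{up}_\eta$ pending. In the latter case, the next move gives $(d+6,1;0)$ or $(d+7,2;2\eta)$, in a regular state.

A regular run in this region moves left until it joins the upward edges of column $d+6$ or $d+7$.

**The junction.** A run going right from $(d+2,3)$ reaches $(d+3,3;-\eta)$, where $\mathrm{down}_\eta$ is enabled. If $\mathrm{right}_\eta$ is not pending, it goes on to $(d+3,2)$ in a clean state. Otherwise the next move gives one of two states:

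- $(d+3,2;0)$, directed left, with $\mathrm{right}_\eta$ pending;
- $(d+4,3;0)$, directed up, either clean or with $\mathrm{down}_\eta$ pending.

Both cases with a pending move are reversals. They lead to one of the three configurations of R3, in a regular state. Rule R3 then leads to $(d+3,3;3\eta)$ in a clean state. From there only R5 applies, until a tower forms.

**Termination.** Under R5 one robot moves at a time and $q$ decreases. So a run that starts under R5 reaches a tower, or a configuration governed by another rule, in a clean state. The tables and the analysis above give the following progression.

1. Off the wall, columns $p\ge d+8$ and rule R1 lead to column $d+6$ or $d+7$.
2. Column $b+2$ and the wall vertices with $b<q<d$ lead to column $d$.
3. Column $d$, and column $d+2$ off the wall, lead to the junction. The exception is $(d+2,1)$, which leads through $(d+4,1)$ to column $d+6$.
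4. The junction leads to a tower, to $(d+3,2)$, or upward in column $d+4$.
5. The remaining upward columns reach the wall at $q<b$ or $q\ge d$. From there the run leaves through an exit, into column $b+1$ or $d+3$.
6. Columns $b+1$ and $d-1$ lead down to $q=0$. Column $d+3$, whose edge R2 completes, leads through $(d+3,2)$ and $(d+1,2)$ to $q=0$. These paths preserve regularity.

Thus every fair run reaches a clean state with exactly one tower, and the robots gather. ∎
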